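\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\SK}{\mathcal{S}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\title{Smooth Elliptic Diffusions on Closed Connected Manifolds\\ Have Isomorphic Distributional Koopman Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributional Koopman operator (DKO) of a random dynamical system acts on the algebra of continuous observables of probability distributions. We ask how much of the system it determines, up to isomorphism of that algebra. Among smooth elliptic diffusions on closed connected manifolds, it determines nothing: every such Fokker--Planck semiflow is topologically conjugate to $\dot z=-z$ on the Hilbert cube. For a discrete-time Feller system on a compact metric space without isolated points, the analogous conjugacy exists if and only if the transfer operator is injective and its iterates converge weakly to one distribution, uniformly in the initial distribution. For reversible diffusions in the class above, we also classify the DKO under isomorphisms that preserve the observables that are H\"older at equilibrium. The dimension of the manifold is then a complete invariant.
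\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Koopman analysis replaces a dynamical system by a linear operator on its observables. For a continuous map of a compact metric space, this loses no information. The algebra of continuous observables determines the space, and the operator then determines the map. For a random dynamical system (RDS), the usual substitute is the stochastic Koopman operator (SKO), which averages over the noise~\cite{CMM}. It too can be a very fine invariant. For example, two compact connected Riemannian manifolds are isometric if an order isomorphism intertwines their heat semigroups~\cite{AtE}.

Oprea, Townsend, and Yang~\cite{OTY} recently introduced the distributional Koopman operator (DKO),
\[
[\DD_t h](\pi)=h(T_t\pi),
\]
where $T_t$ is the transfer operator and $h$ is any bounded continuous function on the space $\PP(M)$ of probability distributions. They recover the SKO by restricting to linear observables, give a dynamic mode decomposition (DMD) algorithm for general observables, and suggest learning the observables from data. Ma et al.~\cite{DisKO} have since done so with neural networks. Once all continuous observables are admitted, the linear ones are no longer singled out. It is then natural to ask what the DKO itself remembers about the RDS.

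In this work, we show that for a large class of systems it remembers nothing beyond membership in the class. We construct observables $\psi_1,\psi_2,\ldots$ such that
\begin{equation}\label{eq:standard}
\DD_t\psi_i=e^{-t}\psi_i \ \text{ for all } i,t,\qquad (\psi_1,\psi_2,\ldots)\colon\PP(M)\to[-1,1]^{\mathbb N}\ \text{ is a homeomorphism}.
\end{equation}
Thus the $\psi_i$ are eigenfunctions that form a complete system of independent coordinates on $\PP(M)$. They exist for every smooth elliptic diffusion on a closed connected manifold, whatever its dimension, topology, drift, or noise (see Theorem~\ref{thm:continuous}). For discrete-time Feller systems on compact metric spaces without isolated points, they exist exactly when the transfer operator is injective and uniformly mixing (see Theorem~\ref{thm:discrete}). In particular, Brownian motion on a sphere, sampled at unit times, has the same DKO as the deterministic map $x\mapsto x/2$ on an interval.

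We also determine what a small amount of regularity restores. Two reversible elliptic diffusions admit a conjugacy that is H\"older at equilibrium in both directions if and only if their manifolds have the same dimension. A conjugacy that is Lipschitz at equilibrium in both directions forces the generators to be isospectral (see Theorem~\ref{thm:holder}).

The closest earlier results in dynamics concern invertible systems. All stable linear flows on $\R^n$ are conjugate to $\dot z=-z$~\cite{Arnold}. Kvalheim and Sontag~\cite{KS}, building on~\cite{GSW}, prove the same on the basin of any asymptotically stable equilibrium of a finite-dimensional flow, and they interpret the coordinates as Koopman eigenfunctions. Xin and Hou~\cite{XH} treat invertible diagonal strict contractions of $\ell^p$. The classical proof matches two hypersurfaces that every nonconstant orbit crosses once. It does not apply here, because $T_t\PP(M)$ is nowhere dense and the length of time for which a distribution can be run backward is discontinuous. Hartman--Grobman theorems for parabolic equations, such as~\cite{Lu}, do handle noninvertible semiflows, but they compare an equation locally with its own linear part.

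On the topological side, Keller's theorem~\cite{Keller} shows that $\PP(M)$ is a Hilbert cube, with no reference to dynamics. Dijkstra and van Mill~\cite{DvM} construct a single homeomorphism that carries every cube $[-r,r]^{\mathbb N}$ onto the $\ell^p$ ball of radius $r$; see~\cite{Aviles} for a recent result of the same kind. Our theorems can be read as equivariant forms of Keller's theorem. We are not aware of an earlier conjugacy classification for these transfer operators.

The remaining sections are arranged as follows. Section~\ref{sec:background} fixes the setting and states the results that we quote. Sections~\ref{sec:discrete} and~\ref{sec:continuous} establish~\eqref{eq:standard} in discrete and continuous time, by independent arguments. Section~\ref{sec:holder} treats H\"older observables. Section~\ref{sec:examples} gives examples and consequences for DMD, and Section~\ref{sec:future} lists what we leave open.

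\section{Background}\label{sec:background}
We recall the operators attached to an RDS, say when two DKOs are isomorphic, and collect facts about the Hilbert cube and elliptic diffusions.

\subsection{Random Dynamical Systems and Their Operators}
Let $M$ be a compact metric space. We give $\PP(M)$ the weak-* topology, which is compact and is metrized by the Wasserstein distance $W_1$. Let $X_t$ be the state of a Markovian RDS on $M$, where $t$ ranges over the nonnegative integers or over $[0,\infty)$. The SKO and the transfer operator are given by
\[
[\SK_t\hat h](x)=\mathbb E[\hat h(X_t)\mid X_0=x],\qquad \int \hat h\,d(T_t\pi)=\int \SK_t\hat h\,d\pi .
\]
We assume that the RDS is \emph{Feller}. This means that $\SK_t$ preserves $C(M)$ and, in continuous time, is strongly continuous there. Then each $T_t$ is affine and $(t,\pi)\mapsto T_t\pi$ is continuous. The DKO $\DD_th=h\circ T_t$ is an endomorphism of the real algebra $H=C(\PP(M))$. We write $H_1$ for the linear observables $\pi\mapsto\int\hat h\,d\pi$ with $\hat h\in C(M)$. Objects belonging to a second RDS carry primes.

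\subsection{Isomorphic DKOs}
\begin{definition}[Isomorphism]
Two DKOs are \emph{isomorphic} if there is an algebra isomorphism $U\colon H'\to H$ with $U\DD'_t=\DD_tU$ for all $t$.
\end{definition}
By the Gelfand--Kolmogorov theorem, these isomorphisms are exactly the maps $Uh=h\circ\Psi$, where $\Psi\colon\PP(M)\to\PP(M')$ is a \emph{conjugacy}, i.e., a homeomorphism with $\Psi T_t=T'_t\Psi$ for all $t$. In particular, $U$ preserves the norm and the order. If one also requires $UH_1'=H_1$, then $\Psi$ is affine. It then maps Dirac measures to Dirac measures and identifies the transition probabilities of the two systems.

\begin{definition}[Standard DKO]
A DKO is \emph{standard} if there are observables satisfying~\eqref{eq:standard}. Equivalently, $T_t$ is conjugate to $z\mapsto e^{-t}z$ on $Q=[-1,1]^{\mathbb N}$ with the product topology.
\end{definition}
Any two standard DKOs with the same set of times are isomorphic.

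\subsection{The Hilbert Cube}
A \emph{Hilbert cube} is a space homeomorphic to $Q$. Keller's theorem~\cite{Keller} says that every infinite-dimensional compact convex subset of $\ell^2$ is one. Since $\PP(M)$ embeds affinely in $\ell^2$, it is a Hilbert cube whenever $M$ is infinite.

A closed subset $A$ of a Hilbert cube $K$ is a \emph{Z-set} if the identity of $K$ is a uniform limit of continuous maps $K\to K\setminus A$. A \emph{Z-embedding} is an embedding onto a Z-set. The \emph{tracks} of a homotopy $(G_s)_{s\in[0,1]}$ are the sets $\{G_s(x):0\le s\le1\}$.

\begin{theorem}[Anderson--Chapman~\cite{AC}; see also {\cite[Thm.~19.4]{Chapman}}]\label{thm:unknot}
Let $\varrho$ be a compatible metric on a Hilbert cube $K$. Suppose that two Z-embeddings $f_0,f_1$ of a compact metric space into $K$ are joined by a homotopy whose tracks have $\varrho$-diameter less than $\varepsilon$. Then there is an isotopy $(J_s)$ of $K$ with $J_0=\mathrm{Id}$ and $J_1f_0=f_1$ whose tracks have $\varrho$-diameter less than $\varepsilon$.
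\end{theorem}
The references state this with control by an arbitrary open cover. We have taken the cover by all open sets of diameter less than $\varepsilon$.

\begin{theorem}[Janos~\cite{Janos}]\label{thm:janos}
Let $T$ be a continuous self-map of a compact metrizable space $K$ such that $\bigcap_nT^nK$ is a single point. For each $c\in(0,1)$, there is a compatible metric on $K$ in which $T$ is $c$-Lipschitz.
\end{theorem}

\subsection{Elliptic Diffusions}\label{sec:elliptic}
Throughout, an \emph{elliptic diffusion} is a diffusion on a closed connected smooth manifold $M$ of dimension $d\ge1$ with generator $\mathcal L=\Delta+Z$. Here $\Delta$ is the Laplacian of a smooth Riemannian metric and $Z$ is a smooth vector field. This covers every stochastic differential equation on $M$ with smooth coefficients and nondegenerate noise. Such a diffusion is Feller and has a smooth, strictly positive transition density for $t>0$.

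We use Keldysh's completeness theorem~\cite[Ch.~V, \S10]{GK}: if $\mathcal L_0$ is self-adjoint with resolvent in a Schatten class of finite order, and $B$ is compact relative to $\mathcal L_0$, then $\mathcal L_0+B$ has compact resolvent and its generalized eigenvectors span a dense subspace. This applies to $\Delta+Z$ on $L^2(M)$. The generalized eigenfunctions are smooth by elliptic regularity.

\section{The DKO in Discrete Time}\label{sec:discrete}
In this section, we write $T=T_1$ and $\SK=\SK_1$. We first show that the range of an injective transfer operator is either everything or a Z-set. We then show that the Hilbert cube has only one contracting Z-embedding, up to conjugacy.

\subsection{The Range of the Transfer Operator}
\begin{lemma}\label{lem:Zset}
Suppose that $M$ has no isolated points and that $T\colon\PP(M)\to\PP(M)$ is injective but not surjective. Then $A=T\PP(M)$ is a Z-set.
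\end{lemma}
\begin{proof}
The set $A$ is closed, convex, and proper, so it cannot contain every Dirac measure. Hence $O=\{y:\delta_y\notin A\}$ is open and nonempty. Fix $\varepsilon\in(0,1)$. Cover $M$ by nonempty open sets $O_1,\ldots,O_k$ of diameter less than $\varepsilon$, with $k\ge2$ and $O_1\subset O$. Each $O_i$ is infinite, so we can choose pairwise disjoint sets $F_i\subset O_i$, each with $N>k$ elements. Let
\[
E=\{x\in M:\supp T\delta_x\subset F_1\cup\cdots\cup F_k\}.
\]
The linear extension of $T$ to signed measures is injective. Indeed, a measure in its kernel has total mass zero, so it is a multiple of a difference of two distributions. The measures $T\delta_x$ with $x\in E$ are therefore linearly independent, and $|E|\le kN$.

Call $(y_1,\ldots,y_k)\in F_1\times\cdots\times F_k$ \emph{bad} if some $T\pi$ has support exactly $\{y_1,\ldots,y_k\}$. Since $T\pi=\int T\delta_x\,d\pi(x)$, for each bad tuple there is an $x\in E$ with
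\[
y_1\in\supp T\delta_x\subset\{y_1,\ldots,y_k\}.
\]
This support has at least two points, because $\delta_{y_1}\notin A$. Thus $x$ determines at least two entries of the tuple. The number of bad tuples is at most $kN\cdot N^{k-2}<N^k$, so some tuple $(y_1,\ldots,y_k)$ is not bad.

Take a partition of unity $\{\chi_i\}$ subordinate to $\{O_i\}$ and set
\[
R\pi=\sum_{i=1}^k\Bigl((1-\varepsilon)\int\chi_i\,d\pi+\frac{\varepsilon}{k}\Bigr)\delta_{y_i}.
\]
The map $R$ is continuous, and it misses $A$ because all the weights are positive. Finally, $W_1(R\pi,\pi)\le\varepsilon(1+\operatorname{diam}M)$.
\end{proof}

\subsection{Contracting Z-Embeddings}
We build the conjugacy by successive corrections. As is customary in infinite-dimensional topology, each correction is measured in both spaces, so that the inverses also converge. The point here is that the dynamics contracts both measurements.

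\begin{proposition}\label{prop:unique}
Let $T\colon K\to K$ and $T'\colon K'\to K'$ be Z-embeddings of Hilbert cubes such that $\bigcap_nT^nK$ and $\bigcap_nT'^nK'$ are single points. Then $T$ and $T'$ are conjugate.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:janos}, there are metrics $\dist$ and $\dist'$ in which $T$ and $T'$ are $\frac12$-Lipschitz. We scale them so that both spaces have diameter less than $1$. Given a homeomorphism $\Psi_n\colon K\to K'$, define a compatible metric on $K'$ by
\[
\varrho_n(y,z)=\max\bigl\{\dist'(y,z),\ \dist(\Psi_n^{-1}y,\Psi_n^{-1}z)\bigr\}.
\]
Starting from any homeomorphism $\Psi_0$, we construct homeomorphisms $\Psi_{n+1}$ and homotopies $G^n$ from $\Psi_n$ to $\Psi_{n+1}$ such that
\begin{equation}\label{eq:induction}
\Psi_{n+1}T=T'\Psi_n,\qquad\text{the tracks of $G^n$ have $\varrho_n$-diameter less than }2^{-n}.
\end{equation}

Suppose that $\Psi_n$ has been constructed. We claim that the Z-embeddings $\Psi_nT$ and $T'\Psi_n$ are joined by a homotopy whose tracks have $\varrho_n$-diameter less than $2^{-n}$. For $n=0$, any homotopy will do, and one exists because $K'$ is contractible. For $n\ge1$, use $T'G^{n-1}$, which runs from $T'\Psi_{n-1}=\Psi_nT$ to $T'\Psi_n$. Since $\Psi_n^{-1}T'=T\Psi_{n-1}^{-1}$, we have
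\[
\varrho_n(T'y,T'z)=\max\bigl\{\dist'(T'y,T'z),\ \dist(T\Psi_{n-1}^{-1}y,T\Psi_{n-1}^{-1}z)\bigr\}\le\tfrac12\varrho_{n-1}(y,z),
\]
which proves the claim. Theorem~\ref{thm:unknot}, applied with $\varrho_n$ and $\varepsilon=2^{-n}$, gives an isotopy $J$ with $J_1\Psi_nT=T'\Psi_n$. Then $\Psi_{n+1}=J_1\Psi_n$ and $G^n_s=J_s\Psi_n$ satisfy~\eqref{eq:induction}.

For $x\in K$ and $y=\Psi_{n+1}x$, the bound $\varrho_n(\Psi_nx,\Psi_{n+1}x)<2^{-n}$ says that
\[
\dist'(\Psi_nx,\Psi_{n+1}x)<2^{-n},\qquad \dist(\Psi_{n+1}^{-1}y,\Psi_n^{-1}y)<2^{-n}.
\]
Hence $\Psi_n$ and $\Psi_n^{-1}$ both converge uniformly. Their limits are continuous and mutually inverse. Passing to the limit in~\eqref{eq:induction} shows that $\lim_n\Psi_n$ is a conjugacy.
\end{proof}

\subsection{Characterization of Standard DKOs}
We can now decide which discrete-time systems satisfy~\eqref{eq:standard}.

\begin{theorem}\label{thm:discrete}
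Consider a discrete-time Feller RDS on a compact metric space $M$ without isolated points. Its DKO is standard if and only if the following two conditions hold:
\begin{enumerate}
\item Injectivity: $T$ is injective on $\PP(M)$. Equivalently, $\SK$ has dense range in $C(M)$.
\item Uniform mixing: for every $\hat h\in C(M)$, the functions $\SK^n\hat h$ converge uniformly to a constant.
\end{enumerate}
\end{theorem}
\begin{proof}
The two forms of injectivity agree by the Hahn--Banach theorem. The values of $\pi\mapsto\int\hat h\,d\pi$ on $T^n\PP(M)$ form the interval $[\min\SK^n\hat h,\max\SK^n\hat h]$. By compactness, these intervals decrease to the set of its values on $\bigcap_nT^n\PP(M)$. Thus uniform mixing holds if and only if this intersection is a single point.

The map $z\mapsto e^{-1}z$ on $Q$ is injective, and its iterated images intersect in $\{0\}$. This proves necessity. It is also a Z-embedding, since replacing the $i$th coordinate by $1$ moves $Q$ off $e^{-1}Q$ and tends to the identity as $i\to\infty$.

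Conversely, assume both conditions. Uniform mixing implies that $T$ is not surjective, so $T$ is a Z-embedding by Lemma~\ref{lem:Zset}. Since $\PP(M)$ is a Hilbert cube, Proposition~\ref{prop:unique} applies.
\end{proof}

No rate of mixing is needed. The assumption on $M$ cannot be dropped, even when $M$ is infinite. If $x_0$ is isolated, then $T\pi=\frac12(\pi+\delta_{x_0})$ satisfies both conditions, but its range has interior points and $e^{-1}Q$ has none.

\section{The DKO in Continuous Time}\label{sec:continuous}
For a continuous-time system, Theorem~\ref{thm:discrete} gives a conjugacy that depends on the sampling time. To obtain one conjugacy for all times, we straighten finite-dimensional factors of the semiflow and pass to a limit. The use of strictly convex approximations goes back to Keller~\cite{Keller}, and the limiting scheme follows Brown's approximation method for inverse limits~\cite{Brown}. Below, $B^m$ is the closed Euclidean unit ball of $\R^m$, and $\pr_m$ is the projection onto the first $m$ coordinates.

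\subsection{Finite-Dimensional Charts}
\begin{definition}[Trapping Body and Chart]
Let $e^{tA}$ be a linear flow on a real vector space $E$ of dimension $m\ge1$. A \emph{trapping body} is a compact convex set $C\ni0$ with $e^{tA}C\subset\operatorname{int}C$ for all $t>0$. A \emph{chart} of $C$ is a homeomorphism $F\colon E\to\R^m$ such that
\begin{equation}\label{eq:chart}
F(C)=B^m,\qquad F(e^{tA}x)=e^{-t}F(x)\quad\text{for all }t\in\R,\ x\in E.
\end{equation}
\end{definition}

Charts are supplied by the classical construction~\cite{Arnold}. We have $0\in\operatorname{int}C$ and $e^AC\subset cC$ for some $c<1$, so the flow is exponentially stable. The Minkowski gauge $g_C$ of $C$ decreases strictly from $\infty$ to $0$ along each nonzero orbit. Hence $(t,x)\mapsto e^{tA}x$ is a homeomorphism from $\R\times\partial C$ onto $E\setminus\{0\}$. It follows that every homeomorphism $\partial C\to\partial B^m$ extends to a chart by~\eqref{eq:chart}.

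We also note that for every chart $F$ and every $\varepsilon>0$, there is a $\zeta>0$ such that
\begin{equation}\label{eq:relative}
|F(cx)-F(x)|\le\varepsilon|F(x)|\qquad\text{for all }x\in E\text{ and }|\log c|\le2\zeta .
\end{equation}
On $\partial C$, where $|F|=1$, this follows from compactness. It extends to $E$ because scalar multiplication commutes with the flow.

The next lemma lifts a chart through a projection, at the cost of a scalar factor close to $1$.

\begin{lemma}\label{lem:lift}
Let $\tilde C\subset\tilde E$ and $C\subset E$ be trapping bodies, with $\tilde m=\dim\tilde E>m=\dim E$. Let $p\colon\tilde E\to E$ be a linear map that intertwines the flows and satisfies $p\tilde C=C$. Given a chart $F$ of $C$ and $\zeta>0$, there is a chart $\tilde F$ of $\tilde C$ such that, for every $x\in\tilde E$,
\begin{equation}\label{eq:lift}
\pr_m\tilde F(x)=F(c\,px)\qquad\text{for some }c=c(x)>0\text{ with }|\log c|\le\zeta .
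\end{equation}
\end{lemma}
\begin{proof}
Fix a Euclidean norm on $\tilde E$, and identify $\ker p$ isometrically with $\R^{\tilde m-m}$. Put $g=g_{\tilde C}+\eta|\cdot|$ and $L=\{g\le1\}$, where $\eta>0$ is so small that $e^{-\zeta}\tilde C\subset L\subset\tilde C$. Then $e^{-\zeta}C\subset pL\subset C$. Let $\rho\colon\tilde C\to L$ and $\rho'\colon pL\to C$ be the homeomorphisms that are linear on each ray from the origin. They multiply points by factors in $[e^{-\zeta},1]$ and $[1,e^{\zeta}]$, respectively. The map $b=F\rho'$ is a homeomorphism from $pL$ onto $B^m$ that matches the boundaries.

The function $g$ has a unique minimizer $\sigma(y)$ on each fiber $p^{-1}(y)$. For $y=0$, it is the origin. For $y\ne0$, uniqueness holds because the Euclidean norm is strictly convex on an affine subspace that misses the origin. The minimum value is $g_{pL}(y)$, which is continuous in $y$. So if $y_j\to y$, then $\sigma(y_j)$ is bounded and all its cluster points minimize $g$ on $p^{-1}(y)$. Thus $\sigma$ is continuous.

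If $y\in\partial(pL)$, then $g(\sigma(y))=1$, and $\partial L\cap p^{-1}(y)=\{\sigma(y)\}$. If $y\in\operatorname{int}(pL)$, then $\sigma(y)\in\operatorname{int}L$, and each ray in $p^{-1}(y)$ from $\sigma(y)$ meets $\partial L$ exactly once. Therefore,
\[
G(x)=\Bigl(b(px),\ \sqrt{1-|b(px)|^2}\ \frac{x-\sigma(px)}{|x-\sigma(px)|}\Bigr)
\]
defines a bijection $G\colon\partial L\to\partial B^{\tilde m}$, where the second entry is taken to be $0$ when $px\in\partial(pL)$. The map is continuous at those points because the square root tends to zero, and it is clearly continuous elsewhere. By compactness, $G$ is a homeomorphism.

Let $\tilde F$ be the chart that extends $G\rho\colon\partial\tilde C\to\partial B^{\tilde m}$. For $x\in\partial\tilde C$, we have $\pr_m\tilde F(x)=F(\rho'p\rho x)$, which is~\eqref{eq:lift}. Both sides of~\eqref{eq:lift}, with $c$ held fixed, are multiplied by $e^{-t}$ along the flow. Hence it holds on all of $\tilde E$.
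\end{proof}

\subsection{Passing to the Limit}
Let $K$ be a compact convex subset of a Hausdorff locally convex space, and let $(T_t)_{t\ge0}$ be a jointly continuous semiflow of affine maps of $K$.

\begin{definition}[Admissible Sequence]
A sequence $\R\subsetneq V_1\subsetneq V_2\subsetneq\cdots$ of finite-dimensional spaces of continuous affine functions on $K$ is \emph{admissible} if:
\begin{enumerate}
\item each $V_n$ is invariant under $h\mapsto h\circ T_t$;
\item $\bigcup_nV_n$ separates the points of $K$;
\item $\max_K(h\circ T_t)<\max_Kh$ for all $t>0$ and all nonconstant $h\in\bigcup_nV_n$.
\end{enumerate}
\end{definition}
For such a sequence, set $m_n=\dim V_n-1$ and
\begin{equation}\label{eq:age}
\tau_n(\pi)=\sup\{t\ge0:\text{ some }\nu\in K\text{ has }h(T_t\nu)=h(\pi)\text{ for all }h\in V_n\}\in[0,\infty].
\end{equation}
This is the greatest age of $\pi$ that is consistent with the observables in $V_n$. Let $\mathbb B$ be the closed unit ball of $\ell^2$ with the topology of coordinatewise convergence.

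\begin{proposition}\label{prop:limit}
Suppose that $(V_n)$ is admissible, and let $\eta_1,\eta_2,\ldots$ be positive. There is a homeomorphism $\Theta\colon K\to\mathbb B$ with $\Theta T_t=e^{-t}\Theta$ for all $t\ge0$ and
\begin{equation}\label{eq:ages}
e^{-\eta_n}e^{-\tau_n(\pi)}\le|\pr_{m_n}\Theta(\pi)|\le e^{\eta_n}e^{-\tau_n(\pi)}\qquad\text{for all }n\ge1,\ \pi\in K.
\end{equation}
Moreover, $T_t$ is conjugate to $z\mapsto e^{-t}z$ on $Q$.
\end{proposition}
\begin{proof}
By the Markov--Kakutani theorem, the semiflow has a fixed point $\mu$. Let $E_n$ be the dual of $\{h\in V_n:h(\mu)=0\}$, with any norm. Let $q_n\colon K\to E_n$ be the evaluation map and $C_n=q_n(K)$. By invariance and continuity, there is a linear flow on $E_n$ with $q_nT_t=e^{tA_n}q_n$.

Each $C_n$ is a trapping body. Otherwise, some $q_n(T_t\pi)$ with $t>0$ would maximize a nonzero linear functional over $C_n$. That functional is a nonconstant element of $V_n$, which contradicts the third condition of admissibility. The restriction maps $p_n\colon E_{n+1}\to E_n$ intertwine the flows and satisfy $p_nq_{n+1}=q_n$, so $p_nC_{n+1}=C_n$.

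We choose charts $F_n$ of $C_n$ recursively, starting with any $F_1$. Given $F_n$, put $\Theta_n=F_nq_n$. This map sends $K$ onto $B^{m_n}$ and satisfies $\Theta_nT_t=e^{-t}\Theta_n$. Since $F_n$ maps $q_n(T_tK)$ onto $e^{-t}B^{m_n}$, we have $|\Theta_n|=e^{-\tau_n}$. Let
\[
\gamma_n=\inf\Bigl\{|\Theta_n\pi-\Theta_n\nu|:\ \max_{j\le n}|q_j\pi-q_j\nu|\ge1/n\Bigr\},
\]
which is positive by compactness (and infinite if there is no such pair). Set
\[
\varepsilon_n=\min\{1/n,\ 1-e^{-\eta_n},\ \gamma_n/3\}.
\]
Choose $\zeta_n>0$ so that~\eqref{eq:relative} holds for $F_n$, $\varepsilon_n$, and $\zeta_n$, and so that $\zeta_n\le\zeta_{n-1}/2$ if $n>1$. Lemma~\ref{lem:lift}, applied with $F_n$ and $\zeta_n$, then gives $F_{n+1}$.

For $k\ge n$, iterating~\eqref{eq:lift} yields $\pr_{m_n}\Theta_k(\pi)=F_n(c\,q_n\pi)$ with $|\log c|\le\zeta_n+\cdots+\zeta_{k-1}\le2\zeta_n$. Therefore,
\begin{equation}\label{eq:cauchy}
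|\pr_{m_n}\Theta_k(\pi)-\Theta_n(\pi)|\le\varepsilon_n|\Theta_n(\pi)|\le\varepsilon_n,\qquad k\ge n.
\end{equation}
It follows that each coordinate of $\Theta_k$ converges uniformly. The limit is a continuous map $\Theta\colon K\to\mathbb B$ with $\Theta T_t=e^{-t}\Theta$, and~\eqref{eq:cauchy} holds with $\Theta$ in place of $\Theta_k$. This gives~\eqref{eq:ages}, since $e^{-\eta_n}\le1-\varepsilon_n$ and $1+\varepsilon_n\le e^{\eta_n}$.

If $\pi\ne\nu$, then $\max_{j\le n}|q_j\pi-q_j\nu|\ge1/n$ for large $n$. For such $n$,
\[
|\pr_{m_n}\Theta\pi-\pr_{m_n}\Theta\nu|\ge\gamma_n-2\varepsilon_n>0,
\]
so $\Theta$ is injective. Given $z\in\mathbb B$, choose $\pi_n$ with $\Theta_n\pi_n=\pr_{m_n}z$. Then $\Theta\pi_n\to z$ coordinatewise. Since $\Theta(K)$ is compact, $\Theta$ is onto, and hence it is a homeomorphism.

Finally, the semiflow $z\mapsto e^{-t}z$ on $Q$ has the admissible sequence $\operatorname{span}\{1,z_1,\ldots,z_n\}$. So it too is conjugate to $z\mapsto e^{-t}z$ on $\mathbb B$ (compare~\cite{DvM}).
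\end{proof}

\subsection{Application to Diffusions}
\begin{theorem}\label{thm:continuous}
Consider a continuous-time Feller RDS on an infinite compact metric space $M$. Suppose that $T_t\delta_x$ has full support for all $t>0$ and $x\in M$, and that the finite-dimensional subspaces invariant under $(\SK_t)_{t\ge0}$ span a dense subspace of $C(M)$. Then its DKO is standard.

In particular, every smooth elliptic diffusion on a closed connected manifold of positive dimension has a standard DKO, and any two such DKOs are isomorphic.
\end{theorem}
\begin{proof}
Since $C(M)$ is separable and infinite-dimensional, there is a strictly increasing sequence of finite-dimensional invariant subspaces that properly contain the constants and have dense union. Regard them as subspaces $V_n\subset H_1$. If $\hat h$ is nonconstant and $t>0$, then full support gives $\SK_t\hat h<\max\hat h$ everywhere. By compactness, $\max\SK_t\hat h<\max\hat h$. Thus $(V_n)$ is admissible, and Proposition~\ref{prop:limit} applies.

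For an elliptic diffusion, full support follows from the positivity of the transition density. Let $V$ be the span of the real and imaginary parts of the generalized eigenfunctions of $\mathcal L$. It is a union of finite-dimensional invariant subspaces of $C(M)$, and it is dense in $L^2(M)$ (see Section~\ref{sec:elliptic}). For $t>0$, the operator $\SK_t$ is bounded from $L^2(M)$ to $C(M)$ and preserves $V$. Hence $\SK_t\hat h$ lies in the uniform closure of $V$ for every $\hat h\in C(M)$. Letting $t\to0$ shows that $V$ is dense in $C(M)$.
\end{proof}

\section{What H\"older Observables Remember}\label{sec:holder}
We now ask how regular these conjugacies can be. In this section, the RDS is an elliptic diffusion that is \emph{reversible}, meaning that $\mathcal L$ is symmetric in $L^2(\mu)$ for the stationary distribution $\mu$. Write $w(\pi)=W_1(\pi,\mu)$. The symbol $\lesssim$ denotes inequality up to a constant factor.

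\begin{definition}[H\"older at Equilibrium]
An observable $h\in H$ is \emph{H\"older at equilibrium} if $|h(\pi)-h(\mu)|\lesssim w(\pi)^\theta$ on $\PP(M)$ for some $\theta>0$. A conjugacy $\Psi$ is \emph{$\theta$-H\"older at equilibrium} if $w'(\Psi\pi)\lesssim w(\pi)^\theta$ on $\PP(M)$. For $\theta=1$, we say \emph{Lipschitz at equilibrium}.
\end{definition}
Every conjugacy maps $\mu$ to $\mu'$. By testing with $h=w'$, one sees that $h\mapsto h\circ\Psi$ sends observables that are H\"older at equilibrium to observables of the same kind exactly when $\Psi$ is H\"older at equilibrium.

\subsection{Ages and Distance to Equilibrium}
Let $1,\varphi_1,\varphi_2,\ldots$ be a real orthonormal basis of $L^2(\mu)$ with $\mathcal L\varphi_k=-\lambda_k\varphi_k$ and $0<\lambda_1\le\lambda_2\le\cdots$. Weyl's law and elliptic regularity (see, for example,~\cite{Shubin}) give an $a>0$ such that
\begin{equation}\label{eq:weyl}
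\lambda_k\asymp k^{2/d},\qquad \|\varphi_k\|_\infty+\operatorname{Lip}(\varphi_k)\le(k+1)^a .
\end{equation}
Put $u_k(\pi)=\int\varphi_k\,d\pi$, so that $\DD_tu_k=e^{-\lambda_kt}u_k$. Then
\begin{equation}\label{eq:basic}
|u_k(\pi)|\le(k+1)^a\min\{1,w(\pi)\},\qquad
w(T_t\pi)\le\operatorname{diam}(M)\Bigl(\sum_{k\ge1}e^{-2\lambda_kt}u_k(\pi)^2\Bigr)^{1/2}
\end{equation}
for $t>0$. The first bound uses Kantorovich duality. The second follows by bounding $W_1$ by the total variation distance, and then by the $L^2(\mu)$ distance between the densities. A standard smoothing argument (see Appendix~\ref{app:smoothing}) also gives, uniformly in $n\ge1$ and $\pi$,
\begin{equation}\label{eq:smoothing}
w(\pi)\lesssim\sqrt n\,\max_{k\le n}|u_k(\pi)|+n^{-1/(2d)}.
\end{equation}

We use the admissible sequence $V_n=\operatorname{span}\{1,u_1,\ldots,u_n\}$, for which $m_n=n$ and $q_n=(u_1,\ldots,u_n)$. Its ages~\eqref{eq:age} can be bounded on both sides.

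\begin{lemma}\label{lem:ages}
For all $n\ge1$ and $\pi\in\PP(M)$,
\[
(n+1)^{-a}|u_n(\pi)|\le e^{-\lambda_n\tau_n(\pi)}\le(n+1)^{2a+1}w(\pi).
\]
\end{lemma}
\begin{proof}
If $q_n\pi=q_nT_t\nu$, then $|u_n(\pi)|=e^{-\lambda_nt}|u_n(\nu)|\le e^{-\lambda_nt}(n+1)^a$. This proves the first inequality. The second is trivial if its right-hand side exceeds $1$. Otherwise, take any $t\ge0$ with $e^{\lambda_nt}(n+1)^{2a+1}w(\pi)\le1$. By~\eqref{eq:weyl} and~\eqref{eq:basic},
\[
\nu=\Bigl(1+\sum_{k\le n}e^{\lambda_kt}u_k(\pi)\varphi_k\Bigr)\mu
\]
is a probability distribution. It satisfies $q_nT_t\nu=q_n\pi$, so $\tau_n(\pi)\ge t$. Taking the supremum over such $t$ proves the second inequality.
\end{proof}

\subsection{An Obstruction from Codimension}
In finite dimensions, regular conjugacies are constrained by the subspaces on which orbits decay quickly; see~\cite{KawanStender} for the Lipschitz case. The corresponding subsets of $\PP(M)$ are infinite-dimensional, but their codimension can still be detected topologically. We use the convention $q_0=0$.

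\begin{lemma}\label{lem:codim}
For every homeomorphism $\Psi\colon\PP(M)\to\PP(M')$ and every $k\ge1$, there is a $\pi$ with $q_{k-1}(\pi)=0$ and $q'_k(\Psi\pi)\ne0$.
\end{lemma}
\begin{proof}
For $k=1$, this holds because $\Psi$ is onto. Let $k\ge2$. For small $r>0$, the formulas
\[
\sigma(x)=\Bigl(1+\sum_{i<k}x_i\varphi_i\Bigr)\mu,\qquad \sigma'(y)=\Bigl(1+\sum_{i\le k}y_i\varphi'_i\Bigr)\mu'
\]
define distributions for $x\in rB^{k-1}$ and $y\in rB^k$. They satisfy $q_{k-1}\sigma(x)=x$ and $q_k'\sigma'(y)=y$.

Put $f=q'_k\Psi\sigma\colon rB^{k-1}\to\R^k$. For $\varepsilon\in(0,1)$, there is a continuous, nowhere vanishing map $f_\varepsilon$ within $\varepsilon r$ of $(1-\varepsilon)f$. To find one, approximate $(1-\varepsilon)f$ by a smooth map, whose image has measure zero, and then translate slightly. Define
\[
\Gamma_\varepsilon=(1-\varepsilon)\Psi\sigma+\varepsilon\,\sigma'\Bigl(\frac{f_\varepsilon-(1-\varepsilon)f}{\varepsilon}\Bigr)\colon rB^{k-1}\to\PP(M').
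\]
Then $q'_k\Gamma_\varepsilon=f_\varepsilon$ never vanishes. As $\varepsilon\to0$, we have $\Gamma_\varepsilon\to\Psi\sigma$ uniformly, so $q_{k-1}\Psi^{-1}\Gamma_\varepsilon$ tends uniformly to the identity. For small $\varepsilon$, the map $x\mapsto x-q_{k-1}\Psi^{-1}\Gamma_\varepsilon(x)$ therefore sends $rB^{k-1}$ into itself. By Brouwer's theorem, it has a fixed point $x$. Take $\pi=\Psi^{-1}\Gamma_\varepsilon(x)$.
\end{proof}

\subsection{Dimension as a Complete Invariant}
\begin{theorem}\label{thm:holder}
Consider two reversible smooth elliptic diffusions on closed connected manifolds of dimensions $d,d'\ge1$.
\begin{enumerate}
\item If a conjugacy $\Psi\colon\PP(M)\to\PP(M')$ is $\theta$-H\"older at equilibrium, then $\lambda'_k\ge\theta\lambda_k$ for all $k$. In particular, if $\Psi$ and $\Psi^{-1}$ are Lipschitz at equilibrium, then $\lambda_k'=\lambda_k$ for all $k$.
\item There is a conjugacy $\Psi\colon\PP(M)\to\PP(M')$ that is H\"older at equilibrium if and only if $d'\le d$.
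\item There is a conjugacy $\Psi$ such that both $\Psi$ and $\Psi^{-1}$ are H\"older at equilibrium if and only if $d'=d$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, fix $k$ and take $\pi$ from Lemma~\ref{lem:codim}. By~\eqref{eq:basic}, for $t\ge1$ and with constants independent of $t$,
\[
e^{-\lambda_k't}\lesssim w'(T'_t\Psi\pi)=w'(\Psi T_t\pi)\lesssim w(T_t\pi)^\theta\lesssim e^{-\theta\lambda_kt}.
\]
Hence $\lambda'_k\ge\theta\lambda_k$. Together with~\eqref{eq:weyl}, this proves necessity in the other two parts.

For sufficiency, apply Proposition~\ref{prop:limit} to both systems with $\eta_n=1/(2\max\{\lambda_n,\lambda_n'\})$, and set $\Psi=\Theta'^{-1}\Theta$. By~\eqref{eq:ages},
\begin{equation}\label{eq:sameages}
\tau_n(\pi)-2\eta_n\le\tau'_n(\Psi\pi)\le\tau_n(\pi)+2\eta_n .
\end{equation}
Suppose that $d'\le d$. Then $\lambda'_n\ge\kappa\lambda_n$ for all $n$ and some $\kappa\in(0,1]$. Take $a$ large enough for both systems. Lemma~\ref{lem:ages} and~\eqref{eq:sameages} give
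\[
|u'_n(\Psi\pi)|\le(n+1)^ae^{-\lambda'_n\tau'_n(\Psi\pi)}
\le e\,(n+1)^a\bigl(e^{-\lambda_n\tau_n(\pi)}\bigr)^{\kappa}
\le e\,(n+1)^{3a+1}w(\pi)^\kappa .
\]
Put $b=1/(2d')$. Inserting this bound into~\eqref{eq:smoothing}, we obtain, uniformly in $n$ and $\pi$,
\[
w'(\Psi\pi)\lesssim n^{3a+2}w(\pi)^\kappa+n^{-b}.
\]
For $0<w(\pi)\le1$, choose $n=\lceil w(\pi)^{-\kappa/(3a+2+b)}\rceil$. This gives $w'(\Psi\pi)\lesssim w(\pi)^\theta$ with $\theta=\kappa b/(3a+2+b)$. The same bound holds for the remaining $\pi$, because $\Psi\mu=\mu'$ and $w'$ is bounded. If $d'=d$, then the argument also applies to $\Psi^{-1}$, since~\eqref{eq:sameages} is symmetric.
\end{proof}

For example, Brownian motions on the two-sphere and the two-torus have DKOs that are isomorphic by a map matching the observables that are H\"older at equilibrium. For the two-sphere and the three-sphere, the DKOs are isomorphic, but no isomorphism matches those observables.

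\section{Examples and Consequences for DMD}\label{sec:examples}
We apply the results to two of the systems studied in~\cite{OTY} and then to the DMD algorithm.

\subsection{Random Rotations and Deterministic Contractions}
The first example in~\cite{OTY} rotates the circle at each step by an independent angle that is uniform on $[0,1]$. Its SKO multiplies $e^{\mathrm ikx}$ by $(e^{\mathrm ik}-1)/(\mathrm ik)$, whose modulus lies in $(0,1)$ for every integer $k\ne0$. Trigonometric polynomials are dense, so both conditions of Theorem~\ref{thm:discrete} hold.

The conditions also hold for any injective strict contraction of a compact metric space without isolated points. Thus the following discrete-time systems all have isomorphic DKOs: this random rotation, the map $x\mapsto x/2$ on $[0,1]^d$ for any $d\ge1$, the map $x\mapsto x/3$ on the middle-thirds Cantor set, and any elliptic diffusion sampled at intervals $\Delta t>0$. The isomorphism class of the DKO therefore does not detect whether a system is random.

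\subsection{The Ornstein--Uhlenbeck Process}
For $dX_t=-X_t\,dt+\sqrt2\,dB_t$ on $\R$, the state space is not compact. Proposition~\ref{prop:limit} still applies to the compact convex sets
\[
K_R=\Bigl\{\pi\in\PP(\R):\int v\,d\pi\le R\Bigr\},\qquad v(x)=e^{x^2/4},\quad R>\sqrt e .
\]
Indeed, $\mathcal Lv+v=(3/2-x^2/4)v\le\sqrt e$, so
\[
\int v\,d(T_t\pi)\le e^{-t}R+(1-e^{-t})\sqrt e<R\qquad\text{for }\pi\in K_R,\ t>0.
\]
Let $V_n$ be spanned by the moments of order at most $n$. These spaces are invariant. The bound on $\int v\,d\pi$ makes the moments continuous on $K_R$ and ensures that they separate its points.

If $\hat h$ is a nonconstant polynomial and $t>0$, then $\hat h(x)>\int\hat h\,d(T_t\pi)$ for some $x$, because $T_t\pi$ has full support. For small $\varepsilon>0$, the distribution $(1-\varepsilon)T_t\pi+\varepsilon\delta_x$ lies in $K_R$ and gives $\hat h$ a larger mean. Hence $(V_n)$ is admissible, and the semiflow on $K_R$ is conjugate to $z\mapsto e^{-t}z$ on $Q$.

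\subsection{Dynamic Mode Decomposition}
Given observables $h_1,\ldots,h_n$ and distributions $\pi_1,\ldots,\pi_m$, the algorithm of~\cite{OTY} returns
\[
D_m=YX^\dagger,\qquad X_{ij}=h_i(\pi_j),\quad Y_{ij}=h_i(T_{\Delta t}\pi_j).
\]
Its convergence theory takes the $\pi_j$ to be independent samples from a law $\mathbf P$ with full support in $\PP(M)$.

If $\Psi$ is a conjugacy to a second system, then $\Psi\#\mathbf P$ also has full support. The observables $h_i\circ\Psi^{-1}$ and the samples $\Psi\pi_j$ produce the same matrices $X$ and $Y$. So every such experiment on one elliptic diffusion is reproduced exactly by an experiment on any other, for all $\Delta t$ at once. The computed decay rates can also be prescribed in advance, as they can in finite dimensions~\cite{KS}.

\begin{corollary}\label{cor:dmd}
Suppose that the DKO is standard, and let $\beta_1,\beta_2,\ldots$ be any positive numbers. There are linearly independent observables $h_1,h_2,\ldots$ that separate distributions and have the following property. For every $n$, every sampling time $\Delta t$, and every $\mathbf P$ with full support, almost surely for all large $m$,
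\[
D_m=\operatorname{diag}(e^{-\beta_1\Delta t},\ldots,e^{-\beta_n\Delta t})\qquad\text{and}\qquad Y=D_mX .
\]
\end{corollary}
\begin{proof}
Take $h_i=\operatorname{sgn}(\psi_i)|\psi_i|^{\beta_i}$, with $\psi_i$ as in~\eqref{eq:standard}. Then $(h_1,h_2,\ldots)$ is again a homeomorphism onto $Q$, so the $h_i$ are linearly independent and separate distributions. Since $\DD_th_i=e^{-\beta_it}h_i$, the matrix $Y$ is the stated diagonal matrix times $X$. By the strong law of large numbers, $\frac1mXX^\top$ converges almost surely to the Gram matrix of $h_1,\ldots,h_n$ in $L^2(\mathbf P)$. This matrix is positive definite because $\mathbf P$ has full support. Hence $XX^\dagger=I$ for all large $m$.
\end{proof}

This is consistent with the convergence theorem of~\cite{OTY}, which fixes the observables first. It matters when the observables are learned. For a standard DKO, an exact fit and a dictionary that separates distributions do not determine the decay rates. Any agreement with the SKO spectrum must come from further restrictions on the observables.

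\section{Future Directions}\label{sec:future}
The results above leave four questions open.

\begin{description}
\item[Continuous time without eigenfunctions:] Theorem~\ref{thm:discrete} is a characterization, whereas Theorem~\ref{thm:continuous} gives only sufficient conditions. We do not know whether injectivity and uniform mixing suffice in continuous time.

\item[Finer regularity:] The estimates in Theorem~\ref{thm:holder} hold at equilibrium and assume reversibility. We have not shown that equal dimension yields a globally H\"older conjugacy, or that isospectrality yields one that is Lipschitz at equilibrium.

\item[Larger attractors:] When $\bigcap_tT_t\PP(M)$ has more than one point, the dynamics on this set is an invariant of the DKO. This happens for the Ornstein--Uhlenbeck process on all of $\PP(\R)$. A complete set of invariants for such systems remains to be found.

\item[Regularized dictionaries:] In view of Corollary~\ref{cor:dmd}, it would be useful to know which bounds on a learned dictionary force the DMD eigenvalues to lie near products of SKO eigenvalues.
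\end{description}

\appendix
\section{A Smoothing Estimate for the Wasserstein Distance}\label{app:smoothing}
We include the proof of~\eqref{eq:smoothing} for completeness.

\begin{lemma}
For a reversible elliptic diffusion, the bound~\eqref{eq:smoothing} holds with a constant independent of $n$ and $\pi$.
\end{lemma}
\begin{proof}
Embed $M$ smoothly in a Euclidean space. The Euclidean and Riemannian distances on $M$ are comparable. Dynkin's formula for $y\mapsto|y-x|^2$ gives $\mathbb E[|X_s-x|^2\mid X_0=x]\lesssim s$, uniformly in $x$. Hence $W_1(\pi,T_s\pi)\lesssim\sqrt s$. By the triangle inequality and~\eqref{eq:basic},
\[
w(\pi)\lesssim\sqrt s+\sqrt n\,\max_{k\le n}|u_k(\pi)|+\Bigl(\sum_{k>n}(k+1)^{2a}e^{-2\lambda_ks}\Bigr)^{1/2}.
\]
Take $s=n^{-1/d}$. By~\eqref{eq:weyl}, there is a $c>0$ with $\lambda_ks\ge ck^{1/d}$ for all $k>n$. The last term therefore decays faster than every power of $n$, and the first equals $n^{-1/(2d)}$.
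\end{proof}

\end{document}
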